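# The Cost of Labeling in Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled RTDP decides whether a state is solved by searching its greedy graph, at a cost that can be linear in the number $|S|$ of states. We ask how much of this cost is avoidable. Consider deterministic procedures that watch RTDP, possibly run from several initial states, and label every state that stays converged for $D$ updates. Let $t$ be their amortized time per update, in the worst case over the simulated outcomes. On acyclic models of bounded degree, $tD=O(1)$ suffices. With cycles, bounded degree and near-linear setup time, we prove unconditionally that $tD=\Omega(\log|S|/\log\log|S|)$, and that $tD=\Omega(|S|^{1/8})$ for procedures that work by composing paths. When states may have many predecessors, searching from scratch every $D$ updates is essentially optimal, even after polynomial setup time, unless formula satisfiability can be decided exponentially faster than by exhaustive search. Finally, the analysis of Bonet and Geffner bounds the work of repeated searches by roughly $N\Phi$, where $N$ is the number of states visited and $\Phi$ is their total heuristic error in units of $\epsilon$. We show that no planner of any kind reduces this to $N+(N\Phi)^{1-\delta}$, unless circuit satisfiability admits such an exponential saving.

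## Introduction

RTDP solves stochastic shortest-path problems by simulating the greedy policy and updating the states that it meets (Barto, Bradtke, & Singh 1995). Bonet and Geffner (2003a) added *labels* that mark the states whose values have converged. In an acyclic graph, a state can be labeled once its residual is small and its greedy successors are labeled. They observed that cycles make this bottom-up rule incomplete, and replaced it with a search called CHECKSOLVED. The search may cross the same states after every trial, and it contributes a factor $|S|$ to their time bound. HDP (Bonet & Geffner 2003b) and Improved LAO* (Hansen & Zilberstein 2001) also traverse the greedy graph repeatedly.

The failure of one rule does not show that labeling is expensive. Stanford and Veanes (2023) solve a closely related problem on cyclic graphs in logarithmic amortized time, provided that a node, once closed, keeps its edges forever. One may hope that a similar data structure can follow the changing greedy graph of RTDP.

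In this paper we prove limits on such improvements. For procedures that only observe RTDP, we show that cycles rule out the constant overhead of bottom-up labeling, and that they force polynomial overhead on procedures that compose paths. These two bounds assume near-linear setup time and allow several initial states, but use no conjecture. We then obtain two essentially tight bounds from the hardness of satisfiability. The first concerns observers in models of large in-degree. The second concerns all planners, whatever updates or data structures they use, and shows that the time bound of Bonet and Geffner, measured on the states visited, has the best possible exponent.

We know of no earlier lower bounds for labeling. The usual reductions for dynamic reachability (Abboud & Vassilevska Williams 2014; Henzinger et al. 2015) ask many queries with negative answers. Here the first negative answer ends the run, and an amortized procedure may spend all its savings on it. The bound of Pătraşcu and Demaine (2006) works with positive answers but inserts arbitrary edges, whereas greedy graphs are confined to a fixed sparse graph. The bounds of Sotoudeh (2025) for the analogous problem of collecting cyclic garbage concern individual pauses. In planning, Chatterjee et al. (2018) give conditional lower bounds for explicit MDPs with several targets, which is a different task.

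We begin with background, and then define the labeling problem and give its upper bounds. The lower bounds for labeling come next, followed by the bound for all planners and a summary.

## Preliminaries

### Models and Algorithms

A model has a finite state set $S$, a goal state reachable from every state, positive costs $c(a,s)$, and transition probabilities $P_a(s'|s)$. As in the experiments of Bonet and Geffner, there may be several initial states, one of which is drawn at random for each trial. We write $s_0$ for a distinguished one.

A model has *bounded branching* if each state has at most two actions and each action at most four outcomes. It has *bounded degree* if, in addition, each non-goal state has at most three predecessors. It is *acyclic* if no cycle passes through a non-goal state.

For a value function $V$ that vanishes at the goal, let
$$Q(a,s)=c(a,s)+\sum_{s'}P_a(s'|s)V(s').$$
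An *update* sets $V(s)$ to $\min_a Q(a,s)$, and the *residual* of $s$ is the size of this change. The *greedy action* attains the minimum, with ties broken by a fixed order. The *envelope* of $s$ consists of the states reachable from $s$ by greedy actions, including $s$.

We fix a rational $\epsilon\in(0,1/8]$. A state is *inconsistent* if its residual exceeds $\epsilon$, and *converged* if its envelope has no inconsistent state. The initial value function $h$ is always admissible ($h\le V^*$) and monotonic (no update lowers it). Values then never decrease and never exceed $V^*$. A planner *solves* a model if it returns the greedy policy, on the envelope of $s_0$, of an admissible value function under which $s_0$ is converged.

An RTDP *trial* repeatedly updates the current state and moves to a random outcome of its greedy action. It stops at a labeled state. Initially only the goal is labeled.

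CHECKSOLVED$(s)$ visits the unlabeled states of the envelope of $s$, without going below inconsistent states. If it finds no inconsistent state, it labels all the states visited. Otherwise it *fails*, and updates each of them once, in reverse order of visit. LRTDP follows each trial with calls to CHECKSOLVED on the states of the trial, last first, until a call fails.

By *the loop* we mean the algorithm that calls CHECKSOLVED$(s_0)$ until it succeeds. Let $X$ be the set of states that the loop ever visits, and put
$$N=|X|,\qquad \Phi=\epsilon^{-1}\sum_{s\in X}\bigl(V^*(s)-h(s)\bigr).$$
Every failed call raises a value in $X$ by more than $\epsilon$. With bounded branching, the loop therefore takes $O(N(\Phi+1))$ operations. This is Theorem 5 of Bonet and Geffner (2003a), with $X$ in place of $S$.

### Complexity Background

Time is measured on a RAM with words of logarithmic length. A *reachability oracle* for a directed graph is a data structure that tells, given $u$ and $v$, whether $u$ reaches $v$.

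**Theorem 1 (Pătraşcu (2011))** *In the cell-probe model with $w$-bit words, reachability oracles of $M\ge n$ words for directed graphs with $n$ vertices and edges need $\Omega(\log n/\log(Mw/n))$ probes per query.*

A satisfiability problem *admits an exponential saving* if, for some $\delta>0$, a possibly randomized algorithm decides instances of size $m$ with $n$ variables in time $2^{(1-\delta)n}\,\mathrm{poly}(m)$. To our knowledge, no such algorithm is known for Boolean formulas or for general circuits. We do not assume the exponential time hypothesis or its strong form. Those concern clauses of bounded width and were refuted in 2026 (see MIT Hardness Group et al. 2026).

### Building Blocks

In our models every policy reaches the goal with probability one, and it is convenient to describe them with some zero costs. These are removed by a potential function $\beta$ that vanishes at the goal (Ng, Harada, & Russell 1999). Add $\beta(s)-\sum_{s'}P_a(s'|s)\beta(s')$ to $c(a,s)$, and add $\beta$ to $h$. All values and $Q$-values at $s$ then rise by $\beta(s)$, so greedy actions, residuals and $V^*-h$ are unchanged. For each construction we name a $\beta$ that makes all costs positive.

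Each construction has a small parameter $\eta\le\epsilon/3$. An action *points to* a list of at most three states, possibly with repetitions, if it has cost 0, leads to each entry with probability $\eta$, and otherwise leads to the goal. The states pointed to will always have values in $[0,1]$. Hence *a state with a pointing action has value at most $3\eta$ and is never inconsistent*.

A *plain* state has a single action, which is a pointing action. A *fan* is a balanced binary tree of plain states that leads to a given list of states. A *switch* with inputs $(e,f)$ and successor $s'$ has two actions: *pass* points to $e$ and $s'$, and *block* points to $f$. Ties go to *block*. The switch is *open* when *pass* is greedy, that is, when
$$V(e)+V(s')<V(f). \tag{1}$$

## Complete Labeling

We first separate the cost of labeling from the cost of updating.

**Definition 1** *A* labeling procedure *is a deterministic algorithm that is given the model and $h$, and is told of each update made by RTDP. It can look up, in constant time, the greedy action of any state and whether the state is inconsistent. It changes no values. It may label converged states, keeping the labeled set closed under greedy successors.*

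*It has* lag $D$ *if every state that is converged after each of $D$ consecutive updates is labeled before the next update. It has* setup time $B$ *and* overhead $t$ *if it takes time at most $B+Ut$ on every run of $U$ updates that has positive probability.*

The parameters $B,t,D\ge1$ may depend on $|S|$. Labels remain correct once set: labeled states are not updated, so their greedy $Q$-values stay fixed while their other $Q$-values can only rise. Our lower bounds use the lag requirement only at $s_0$, so they also apply to testing whether RTDP may stop.

A failed search justifies withholding a label by exhibiting a path. The next definition allows such paths to be stored and reused in any way.

**Definition 2** *A labeling procedure is* path-based *if it keeps a stock of walks with the following properties. The stock contains all walks of at most one transition for free, and grows only by concatenating two of its members, at unit cost. Whenever $s_0$ stays unlabeled through $D$ consecutive updates, after one of them the stock contains a currently greedy walk from $s_0$ to an inconsistent state.*

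The following bounds use standard techniques and serve as the baseline.

**Theorem 2** *a) Acyclic models of bounded degree have a labeling procedure with $D=1$, $B=O(|S|)$ and $t=O(1)$, and a path-based one with $D=1$, $B=O(|S|\log|S|)$ and $t=O(\log|S|)$. b) For every $D\le|S|$, models of bounded branching have a path-based procedure with $B=O(|S|)$ and $tD=O(|S|)$.*

*Proof.* a) Label a state when it is consistent and all its greedy successors are labeled. Examine every state at the start, and again whenever it or a successor is updated, or a successor is labeled. This makes $O(|S|+U)$ examinations. By induction on height, every converged state is labeled at once.

For the path-based version, let each unlabeled consistent state keep a pointer to an unlabeled greedy successor. The pointers form a forest with inconsistent roots, and change only at examinations. Dynamic trees (Sleator & Tarjan 1983) maintain the walk from $s_0$ to its root with $O(\log|S|)$ amortized operations per change.

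b) Every $D$ updates, search the greedy graph backwards from the inconsistent states and label the states not reached. ∎

## Labeling with Cycles

### Steering the Greedy Graph

We need switches that RTDP trials can open and close repeatedly. Given a bound $K$, put $\gamma=\min\{\epsilon,1/(2K)\}$ and $\eta=\gamma/8$. The models of this section consist of plain states, switches, and the following parts.

- A state $z$ has one action, which leads to the goal at cost 1.
- A *clock* has one action, of cost $\gamma$. It stays put with probability $1-\gamma$, moves to its own *return state* with probability $\eta$, and otherwise moves to the goal.
- The return states are plain and form a chain. Each points to the next, and the last points to $s_0$.

The inputs of each switch are a pair $(e,f)$ of clocks, called a *control*. A control is *off* if its clocks have been updated equally often, and *on* if $f$ has been updated once more than $e$.

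One switch, the *bypass*, has successor $z$ and starts with its control on. We arrange this by setting $h(f)=\gamma$ for that control, which we count as one update. Elsewhere $h=0$. This heuristic is admissible and monotonic. Every action can lead directly to the goal, so taking $\beta=1$ off the goal makes the costs positive.

**Lemma 1** *Suppose that $z$ and the return states are never updated, and that no clock is updated more than $K$ times. Then $z$ is the only inconsistent state. A switch is open when its control is on, and closed when it is off.*

*Proof.* After $i$ updates a clock has value $1-(1-\gamma)^i$ and residual $\gamma(1-\gamma)^i\le\epsilon$. The residual of $z$ is 1, and all other non-goal states have pointing actions. If a control is off, then $V(e)=V(f)$ and (1) fails. If it is on, then
$$V(f)-V(e)\ge\gamma(1-\gamma)^K\ge\gamma/2>3\eta\ge V(s'). \qquad ∎$$

A trial that comes to a switch can move to the clock of its greedy action, update that clock once, and move to the goal. This *flips* the control from off to on, or from on to off.

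In both models below, every non-goal state has $s_0$ or $z$ in its envelope. Thus no new label can be set while $z$ is in the envelope of $s_0$.

### Models of Bounded Degree

Let $\Gamma$ be a directed graph with $n$ vertices and edges. Replacing the edges into and out of each vertex by binary trees, we may assume that all in-degrees and out-degrees are at most two. This keeps the size $O(n)$ and preserves the paths between original vertices.

The model $M(\Gamma)$ has, for each vertex $v$, plain states $v$ and $v'$ and switches $\mathit{in}_v$ and $\mathit{out}_v$. Every switch has its own control.

- The state $v$ points to its out-neighbors in $\Gamma$ and to $\mathit{out}_v$.
- The successor of $\mathit{in}_v$ is $v$, and the successor of $\mathit{out}_v$ is $v'$.
- The states $v'$ form a chain that ends in $z$.
- The state $s_0$ is the root of a fan over the bypass and all the $\mathit{in}_v$.

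The initial states are $s_0$, the bypass and the $\mathit{in}_v$. The model has bounded degree and $\Theta(n)$ states, a number that does not depend on $K$. It can be padded to any larger size by lengthening the return chain.

For vertices $u,v$, the *block* for $(u,v)$ is the following sequence of trials. It starts with only the bypass open.

1. Flip $\mathit{in}_v$, $\mathit{out}_v$, $\mathit{in}_v$, $\mathit{in}_u$ and the bypass, in this order. The second trial reaches $\mathit{out}_v$ through $\mathit{in}_v$ and $v$. The others start at the switch concerned.
2. Run $D$ *idle* trials, each of which updates $s_0$ and moves to the goal.
3. Repeat the five flips in reverse order.

A block has $L=D+24$ updates and restores all controls.

**Lemma 2** *Assume the conditions of Lemma 1. If $u$ reaches $v$, no non-goal state is converged at any time in the block for $(u,v)$. Otherwise $s_0$ is converged after each idle trial.*

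*Proof.* While the bypass is open, $z$ is in the envelope of $s_0$. While it is closed, the open switches are exactly $\mathit{in}_u$ and $\mathit{out}_v$. A greedy walk from $s_0$ to $z$ must then contain a walk of $\Gamma$ from $u$ to $v$, and any such walk of $\Gamma$ yields one. ∎

So a run may contain many blocks for reachable pairs, but it cannot get past a block for an unreachable pair. The next proof first uses reachable pairs to exhaust the savings of the procedure. After that, a slow response itself shows that a pair is unreachable.

**Theorem 3** *A labeling procedure for models of bounded degree with several initial states yields reachability oracles with $O(n+B)$ words and $O(tD)$ probes for graphs with $n$ vertices and edges. Here $B,t,D$ are taken at $|S|=\Theta(n)$. In particular, if $B\le|S|\log^{O(1)}|S|$, then*
$$tD=\Omega(\log|S|/\log\log|S|).$$

*Proof.* We may assume $B\le n^2$, as otherwise a table of all answers will do. Start the procedure on $M(\Gamma)$ with $K=12B$.

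Call a reachable pair *slow* if the procedure, from its current memory state, would spend more than $2Lt$ steps on its block. As long as a slow pair exists, append its block to the run. By Lemma 2 no label is set, so the run has positive probability.

After $i\ge1$ blocks, the time spent is more than $2iLt$ and at most $B+iLt$. Hence $iLt<B$. The process therefore stops, having used time at most $2B$. Even after one further block, the number of flips is at most $10(B/25+1)$, so no clock exceeds $K$ updates.

The oracle stores the model and the $O(B)$ memory words written so far. The latter go in a hash table with constant lookup time (Fredman, Komlós, & Szemerédi 1984).

To answer a query $(u,v)$, resume the procedure on parts 1 and 2 of the block for $(u,v)$, for at most $2Lt$ steps. Keep its writes in scratch space. By Lemma 1, its lookups can be answered from the model and the flips made in this block. Answer *yes* exactly if the procedure finishes in time and sets no label.

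If $u$ reaches $v$, the pair is not slow and no state can be labeled, so the answer is yes. If not, Lemma 2 forces the procedure to set a label before it finishes, so the answer is no. The last claim follows from Theorem 1. ∎

Any better lower bound for reachability oracles transfers to labeling in the same way. For path-based procedures we can prove a polynomial bound directly. We use a graph with many unique paths, in the style of Hesse (2003) and Lu et al. (2022), and a counting argument familiar from grammar compression (Charikar et al. 2005).

**Theorem 4** *For every $D$, there are arbitrarily large models of bounded degree, with several initial states, on which every path-based procedure with lag $D$ makes $\Omega(|S|^{9/8})$ concatenations in some run of $O(|S|D)$ updates. Thus $B=o(|S|^{9/8})$ implies $tD=\Omega(|S|^{1/8})$.*

*Proof.* For $r\ge2$, let $\Gamma$ have layers $0,\dots,3r^2$, each a copy of the group $(\mathbb Z_{r^3})^3\times\mathbb Z_{3r^4}$. A vertex in layer $i<3r^2$ has one edge to the next layer for each $b\in\{0,\dots,r-1\}$. This edge adds $b$ to coordinate $1+(i\bmod 3)$ and adds $b^2$ to coordinate 4. There are $9r^{16}$ edges, so $M(\Gamma)$ has $\Theta(r^{16})$ states.

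A path from the first layer to the last is *straight* if, for $j=1,2,3$, it always adds the same number $b_j$ to coordinate $j$. There are $3r^{13}\cdot r^3=3r^{16}$ straight paths.

A straight path is the only path between its endpoints. Indeed, along any path the total added to each coordinate is less than the modulus, so the endpoints determine these totals as integers. If a path with the same endpoints adds $b_{j,1},\dots,b_{j,r^2}$ to coordinate $j$, then
$$\sum_i b_{j,i}=r^2b_j\quad(j=1,2,3),\qquad \sum_{j,i}b_{j,i}^2=r^2\sum_j b_j^2 .$$
These equations give $\sum_{j,i}(b_{j,i}-b_j)^2=0$.

Cut each straight path into $r^2$ *segments* at the layers divisible by three. A segment determines $b_1,b_2,b_3$, and hence its straight path. There are therefore $3r^{18}$ distinct segments.

Take $K$ large enough and run one block for the endpoints of each straight path. This takes $3r^{16}L$ updates, and $s_0$ is never labeled. During the idle trials of each block, the stock must contain a greedy walk from $s_0$ to $z$. That walk contains the straight path of the block. So every segment occurs in some walk of the stock.

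The first walk to contain a given segment is a concatenation whose junction lies strictly inside an occurrence of that segment. A junction lies strictly inside at most one such occurrence, the one bounded by the nearest vertices on either side whose layers are divisible by three. Hence there are at least $3r^{18}$ concatenations. ∎

This proof charges nothing for finding the paths, and it applies even if the run is known in advance. If $s_0$ must be the only initial state, each flip first descends the fan. Theorem 4 then holds with $D+\log|S|$ in place of $D$, while the logarithmic bound of Theorem 3 is lost.

### Models of Bounded Branching

RTDP never looks at predecessors, so large in-degrees cost it nothing. They allow many switches to share one control, and then Theorem 2b is conditionally optimal for every lag. We split the variables as in (Williams 2005); formula satisfiability was used as a source of such bounds by Abboud et al. (2016).

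**Theorem 5** *Suppose that models of bounded branching with one initial state have a labeling procedure with $B=O(|S|^c)$ and $tD=O(|S|^{1-\delta})$, where $c\ge1$ and $0<\delta\le1$. Then formula satisfiability admits an exponential saving.*

*Proof.* Let $\varphi(x,y)$ be a formula of size $m$ over $\wedge,\vee,\neg$. Here $y$ consists of $q=\lfloor n/(c+1)\rfloor$ of the $n$ variables, and $x$ of the other $p$. Form
$$\psi(x)=\bigwedge_{y\in\{0,1\}^q}\neg\varphi(x,y).$$
Push negations to the variables and eliminate constants. If only a constant remains, we are done.

Give each literal of $x$ one control. For a subformula $\chi$ and a state $s'$, define a state $E(\chi,s')$ recursively:

- For a literal, it is a new switch with that literal's control and successor $s'$.
- For $\chi_1\wedge\chi_2$, it is $E(\chi_1,E(\chi_2,s'))$.
- For $\chi_1\vee\chi_2$, it is a new plain state pointing to $E(\chi_1,s')$ and $E(\chi_2,s')$.

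Suppose that the controls that are on are those of the literals true under $x$. By induction, a greedy path through these states leads from $E(\psi,z)$ to $z$ exactly when $\psi(x)$ holds.

Give each literal one more switch, with the same control and with successor $s_0$. Let $s_0$ be the root of a fan over these switches, the bypass and $E(\psi,z)$. The model has $O(2^qm)$ states. Take $K=2^{p+2}$.

For each $x$ in turn, flip the controls to match $x$, close the bypass, run $D$ idle trials, and reopen the bypass. Stop as soon as a label is set. By Lemma 1, this happens exactly if $\psi(x)$ fails for some $x$, that is, exactly if $\varphi$ is satisfiable. Each $x$ takes $D+\mathrm{poly}(m)$ updates, so the total time is
$$\bigl(2^{cq}+2^{p}2^{(1-\delta)q}\bigr)\mathrm{poly}(m)\le 2^{(1-\delta/(c+1))n}\,\mathrm{poly}(m).\qquad ∎$$

## A Bound for All Planners

The preceding bounds concern unfavorable outcomes and procedures that leave the values alone. CHECKSOLVED makes updates of its own, and a different planner might dispense with labels altogether. We now show that, if circuit satisfiability is hard, neither freedom improves the exponent of the product $N\Phi$.

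The idea is that the failed calls can carry out an exhaustive search for a satisfying assignment, whose result then guides the loop to a small solution. Evaluating circuits by Bellman updates goes back to Papadimitriou and Tsitsiklis (1987); see also (Balaji et al. 2019). That an algorithm may solve a hard problem implicitly is the theme of (Disser & Skutella 2015). What we need in addition is to keep $N$ and $\Phi$ small, and to make *every* solution reveal the answer.

With polynomial growth, any circuit can be put in the following form. Layer 0 holds the literals and the constants 0 and 1. Each of the layers $1,\dots,d$ consists of AND and OR gates with two inputs from the previous layer, and includes gates that compute 0 and 1. The output is in layer $d$.

**Theorem 6** *Let $C(x,y)$ be such a circuit with $m\ge p+q$ gates, where $x$ has $p$ bits, $y$ has $q$ bits, and $1\le p\le q$. In time $\mathrm{poly}(m)$ one can construct a model of bounded branching with one initial state, and an admissible monotonic heuristic, both described by circuits of size $\mathrm{poly}(m)$. If $C$ is satisfiable, then:*

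*a) $N=O(m^22^q)$ and $\Phi=O(m^22^p)$;*

*b) with probability at least $0.9$, LRTDP visits only states of $X$ and ends after $O(m2^p)$ trials;*

*c) the first $p+1$ decisions of any solution determine an $x$ for which $C(x,\cdot)$ is satisfiable.*

### The Model

Identify assignments to $x$ with integers $j\in[0,2^p)$, and put
$$k=(m+1)2^p,\qquad \sigma=2^{-p-1},\qquad \eta=\frac{\epsilon\,2^{-q}}{100k}.$$
The heuristic is 0 except on the tapes, which we describe first.

**Tapes.** A *tape* is a balanced binary tree with $k$ leaves. An inner node has two actions of cost 0, each leading with certainty to one child. A leaf leads to the goal at cost 1. Each leaf has a *key* in $[0,1)$, and the heuristic value of a node is the least key in its subtree.

Each tape has $m+1$ leaves for every $j$. For each literal of $x$, and each of the two constants, there is a tape whose keys are $\sigma(2j+\lambda(j))$. Here $\lambda(j)\in\{0,1\}$ is the truth value of that literal or constant under $j$. There is also a *threshold tape*, whose keys are $\sigma\eta^d(2^{d+1}j+1/2)$. In every tape the keys increase with $j$.

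**Gates.** For each $y$ there is a copy of the circuit, with one state per gate. Its layer 0 consists of the tape roots, with the literals of $y$ replaced by constants. Consider a gate with inputs $u,v$, and let $\mathbf 0,\mathbf 1$ be the constants of the previous layer.

- The two actions of an AND gate point to $(u,\mathbf 0)$ and to $(v,\mathbf 0)$.
- The two actions of an OR gate point to $(u,v)$ and to $(\mathbf 0,\mathbf 1)$.

**Recording.** Each copy has a *detector*. This is a switch whose inputs are the threshold root and the output gate of the copy, in this order. All detectors have the same successor, the *door*.

The door has two actions. *Shut* leads to the goal at cost $\eta/2$. *Enter* points to a *fuse*, which leads to the goal at cost 1, and to a fan over $2p$ *recorders*.

The recorder for a literal $\lambda$ of $x$ is a switch whose inputs are the roots of the tapes for $\lambda$ and $\neg\lambda$, in this order. Its successor is the *latch* of $\lambda$, which leads to the goal at cost $\eta$.

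**Choosing.** Each proper prefix of an assignment to $x$ is a state with two actions of cost 0, one for each literal of the next variable. Such an action leads to that literal's latch with probability $\eta$, and otherwise to the extended prefix.

A full assignment $x$ is identified with the state $(x,0,0)$ of a chain. For $0\le y<2^q$, the state $(x,y,b)$ leads at cost 0 to $(x,y+1,b\vee C(x,y))$. The state $(x,2^q,b)$ leads to the goal, at cost 0 if $b=1$ and at cost $2^{q+1}$ if $b=0$.

**Initial state.** The state $s_0$ has two actions. *Choose* costs $1/2$ and leads to the empty prefix. *Run* costs 0. It leads to a *timer* with probability $1/(100k)$, to a fan over all tape roots and detectors with probability $\eta$, and otherwise to the goal. The timer has one action, of cost 25, which leads to the goal with probability $1/(4k)$ and otherwise stays put.

The heuristic is monotonic and admissible. The timer's self-loop is the only cycle. Hence all costs become positive under any integer rank $\beta$ that decreases along the other transitions. Such a rank, like all the data above, can be computed from the name of a state in time $\mathrm{poly}(m)$.

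### Proof of Theorem 6

Call an iteration of the loop a *round* if *run* is greedy at its start. Number the rounds from 0.

*Rounds.* We claim that each round starts with residual 0 at $s_0$ and at all inner tape nodes, fails, and updates the whole envelope of $s_0$ apart from the goal.

The condition on residuals holds initially. Given it, only the timer, the fuse and the tape leaves can be inconsistent. These have no successors other than themselves and the goal, so the search covers the envelope.

At the start of round $i$ the timer has been updated $i$ times. With $\theta=1-1/(4k)$, its value is $100k(1-\theta^i)$ and its residual is $25\theta^i$. Thus
$$1-\theta^i\le Q(\mathit{run},s_0)\le1-\theta^i+\eta,\qquad Q(\mathit{choose},s_0)=1/2. \tag{2}$$
Since *run* is greedy, $\theta^i\ge1/2$. The timer is therefore inconsistent and the call fails.

The state $s_0$ is updated last, so its residual returns to 0. In each tape, the envelope contains one path from the root to a leaf of least value. This path is updated from the leaf upwards. The leaf gets value 1, and all inner nodes again have residual 0. This proves the claim.

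By (2), there are more than $k$ and at most $4k$ rounds. Divide the first $k$ into *phases* $j=0,\dots,2^p-1$ of $m+1$ rounds each. Every such round removes one least key from every tape. So each round of phase $j$ starts with every tape root holding its key for $j$.

*Gates.* For a wire $g$ in layer $i$ of copy $y$, with truth value $g(j,y)$, define
$$W_j(g)=\sigma\eta^i\bigl(2^{i+1}j+g(j,y)\bigr).$$
In layer 0 these are the root values of phase $j$. For bits $u,v$ we have $\min(u,v)=u\wedge v$ and $\min(u+v,1)=u\vee v$, so $W_j$ satisfies the Bellman equation at every gate.

Root values never decrease. Induction on the updates made so far therefore gives $V(g)\le W_j(g)$ at the start of every round of phase $j$. By (1), detector $y$ can be open in phase $j$ only if $C(j,y)=1$.

Conversely, suppose that $C(j,y)=1$. Call a gate of copy $y$ *low* if $V(g)<W_j(g)$. Consider a round of phase $j$ at whose start the door has never been visited and detector $y$ is closed. The door has value 0, so by (1) the output gate is low. It is also in the envelope.

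Take a low gate $g$ of this copy in the envelope, in the lowest possible layer. Its greedy successors have their values $W_j$, so its greedy $Q$-value is at least $W_j(g)$. The same then holds for both its $Q$-values, and $g$ ceases to be low in this round. There can be at most $m$ such rounds, and the phase has $m+1$.

It follows that the door is visited, and that its first visit falls in a phase $j^*$ for which $C(j^*,\cdot)$ is satisfiable.

*Recording.* At the start of that round the door, the fuse, the recorders, their fan and the latches all have value 0. So *enter* is greedy, and by (1) the open recorders are those of the literals false under $j^*$. The round sets their latches to $\eta$ and the fuse to 1.

From then on *enter* has $Q$-value at least $\eta$, and *shut* is greedy. No later round reaches a latch. The latches of the true literals keep the value 0.

*Part a).* After the last round, *choose* is greedy and $V(s_0)=1/2$. At each prefix, the literal true under $j^*$ has $Q$-value 0 and the other has $Q$-value $\eta^2$. The greedy policy thus follows $j^*$ and its chain, which ends at cost 0. The latches in the envelope have residual $\eta\le\epsilon$, and all other residuals there are 0. The next call succeeds.

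The set $X$ is contained in the following groups of states.

| States | Number | Bound on $V^*-h$ |
|---|---|---|
| timer | $1$ | $100k$ |
| tape nodes | $O(pk)$ | $1$ |
| states with a pointing action | $O(m2^q)$ | $3\eta$ |
| $s_0$, fuse, latches, prefixes of $j^*$ | $O(p)$ | $1$ |
| chain of $j^*$ | $2^q+1$ | $0$ |

Summing gives the bounds on $N$ and $\Phi$.

*Part b).* Suppose that a trial goes straight from $s_0$ to the goal. Its update changes nothing, and the call that follows is one round. While *run* is greedy, a trial does otherwise with probability at most $1/(50k)$. So LRTDP reproduces all the rounds with probability at least $0.92$.

The next trial avoids the latches with probability at least $1-p\eta\ge0.99$. It then changes no value, and all the calls that follow it succeed.

*Part c).* Let $V$ be admissible with $s_0$ converged. Let $J$ be the expected cost of its greedy policy from $s_0$, and $T$ the expected number of steps. Summing the residuals along trajectories gives
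$$J\le V(s_0)+\epsilon T\le V^*(s_0)+\epsilon T\le0.51+T/8, \tag{3}$$
since choosing $j^*$ costs at most $1/2+p\eta^2$.

Suppose that the policy selects *run*. The timer alone gives $J\ge1$. From the fan, the policy takes at most two expected steps at states with pointing actions, and at most $k$ steps afterwards. Hence $T\le1+0.04+\eta(k+2)\le2$, which contradicts (3).

The policy therefore selects *choose* and then some $x$. If $C(x,\cdot)$ were unsatisfiable, we would have $J\ge(1-\eta)^p2^{q+1}\ge2^q$ and $T\le p+2^q+2\le3\cdot2^q$. This also contradicts (3). ∎

### The Lower Bound

**Theorem 7** *Suppose that, for some $\delta>0$, a possibly randomized planner solves, with probability at least $1/2$, every model of bounded branching with an admissible monotonic heuristic in time*
$$\bigl(N+(N\Phi)^{1-\delta}\bigr)\,\mathrm{poly}(\ell),$$
*where $\ell$ is the size of the circuits describing the model and the heuristic. Then circuit satisfiability admits an exponential saving.*

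*Proof.* Given a circuit with $n$ inputs, apply Theorem 6 with $p=\lfloor n/2\rfloor$ and $q=n-p$. Run the planner for the time that part a) would guarantee, namely $(2^q+2^{(1-\delta)n})\,\mathrm{poly}(m)$. If it returns a policy that selects some $x$, evaluate $C(x,y)$ for all $y$. Accept if a satisfying assignment is found.

Unsatisfiable circuits are never accepted. By part c), satisfiable ones are accepted with probability at least $1/2$. ∎

The same proof works for any fixed ratio $p/q\in(0,1]$, so the conclusion does not depend on $N$ and $\Phi$ being balanced. By part b), it also holds when these parameters are measured on a typical run of LRTDP.

## Summary

We have given lower bounds on the work needed to detect convergence in RTDP. On models of bounded degree with several initial states, and with near-linear setup time, cycles raise the product of overhead and lag from a constant to $\Omega(\log|S|/\log\log|S|)$ for all deterministic procedures. For path-based procedures they raise it from $O(\log|S|)$ to $\Omega(|S|^{1/8})$. With large in-degrees, periodic search from scratch is essentially optimal unless formula satisfiability admits an exponential saving. Unless circuit satisfiability admits one, no planner improves the exponent of the bound $N\Phi$. This last result concerns the states that the loop visits, and makes no claim about the weaker bound stated in terms of the whole state space.

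Two questions remain open. For bounded degree, our lower bounds are far from the upper bound $O(|S|)$. In addition, all the constructions use updates at states whose residual is already at most $\epsilon$. RTDP and CHECKSOLVED do make such updates, but we do not know whether labeling becomes cheap for variants that skip them.
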